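# Sharp lower bound and exact saturation law for the Lyapunov spectrum of Cauchy random band matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound for the Lyapunov spectrum of real symmetric band matrices of width $b$, with Cauchy couplings of scale $U_0$ and Cauchy diagonal disorder of scale $W$. The ratio $W/U_0$ may lie anywhere between two fixed powers of $b$. At the band centre, and for $k/b$ bounded away from one, the $k$-th smallest exponent obeys $b\lambda_k\ge{\cal L}^{-1}(k/b)-{\cal O}(b^{-c})$, where ${\cal L}$ is the Langevin function. The bound is asymptotically attained for $W\ll bU_0$. For Lévy couplings of index $0<\mu<2$ and $W\ll b^{1/\mu}U_0$, the limiting spectrum is the same one divided by $\mu$. The small exponents then have mean density $\mu b^2/3$, which compares with the value $b^2/3.2$ fitted by Frahm to the saturated localization length at $\mu=1$. Our error terms do not resolve the smallest exponent individually.

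---

Random band matrices are a standard model of quasi one-dimensional localization. For bandwidth $b$ and Gaussian entries, the $\sigma$ model of Fyodorov and Mirlin [1] gives a localization length $\xi$ of order $b^2$. This scale has since been established for wide classes of ensembles [2,3]. The length $\xi$ is the inverse of the smallest of $b$ Lyapunov exponents $\lambda_1\le\dots\le\lambda_b$. The complete spectrum has been studied numerically [4]. It is known exactly for products of rotation invariant matrices [5], and through them for a chiral Gaussian block model [6].

These results on band matrices require a finite variance. Without it, one knows the density of states for Cauchy diagonal disorder [7], for full Lévy matrices [8,9] and for their banded versions [10]. One also knows the top exponent of a product of full stable matrices [11], and much about the eigenvectors of full Lévy matrices [9,12]. For band matrices with Cauchy couplings of scale $U_0$ and Cauchy diagonal of scale $W$, Frahm [13] obtained from a $\sigma$ model the prediction

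$$\xi=b\gamma,\qquad \gamma=2\pi b^3U_0^2/W^2,\qquad 1\ll\gamma\ll b. \tag{1}$$

He argued that this growth stops near $\gamma\sim b$. His numerical fit tends to $\xi=b^2/3.2$ for $\gamma\gg b$, a regime that the expansion behind (1) does not reach.

In this work we determine how small the Lyapunov spectrum of this ensemble can be made by tuning the disorder. We prove a lower bound for Cauchy couplings, and we calculate the spectrum in the saturated regime, where the bound is attained. The calculation covers every Lévy index. We know of no earlier determination of this spectrum for a heavy-tailed band ensemble. The parameters are restricted to the polynomial range (2) below. The accuracy in $\lambda_k$ is at best $b^{-1-c}$ with a small $c>0$, so we obtain the mean spacing of the small exponents but not the asymptotics of $\lambda_1$.

We use the ensemble of ref. [13]. The real symmetric matrix $H$ is indexed by $\mathbb Z$. It has independent entries $H_{jj}=\eta_j$ and $H_{jk}=U_{jk}$ for $0<k-j\le b$, and vanishes outside the band. The $\eta_j$ are centred Cauchy variables of width $w=W/\pi$. The couplings satisfy $\langle e^{itU_{jk}}\rangle=e^{-|U_0t|^\mu}$ with $0<\mu<2$, so that $\mu=1$ is the Cauchy case. We choose the unit of energy such that $2bU_0^\mu=1$. For $\mu=1$ this gives $\gamma/b=1/(2\pi w^2)$. At energy $E$ we put $z=E+iw$ and assume throughout that

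$$b^{-K}\le w\le|z|\le b^K . \tag{2}$$

Here $K$ is an arbitrary fixed number. We also fix $\delta\in(0,1/2)$ and take $b$ large. The positive constants $c,C$, and those implied by ${\cal O}$, depend only on $\mu,K,\delta$.

Cut $H-E$ into blocks of size $b$. The diagonal blocks $V_i$ are symmetric, and the blocks $B_i$ above them are triangular and almost surely invertible. The equation $(H-E)\psi=0$ propagates the vector $(\psi_i,B_{i-1}^T\psi_{i-1})$ by the independent symplectic matrices

$$T_i=\begin{pmatrix}B_i^{-1}&0\\0&B_i^T\end{pmatrix}J(V_i),\qquad J(V)=\begin{pmatrix}-V&-1\\1&0\end{pmatrix}. \tag{3}$$

Their Lyapunov exponents are $\pm b\lambda_k$, where $0\le\lambda_1\le\dots\le\lambda_b$ are the rates per site. We study the convex function

$$F(a)=\sum_{k=1}^b\,(a/b-\lambda_k)_+ , \tag{4}$$

whose right derivative is the fraction of exponents with $b\lambda_k\le a$. With ${\cal L}(x)=\coth x-1/x$, we always take $0\le a\le1+\mu^{-1}{\cal L}^{-1}(1-\delta/2)$.

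We first express $F$ by a determinant. Close $M$ blocks into a ring of $N=Mb$ sites and apply an imaginary vector potential [14]:

$$\begin{gathered}R_{jj}=\eta_j-E,\qquad R_{j,j\pm l}=e^{\pm al/b}\,U_{j,j\pm l}\quad(1\le l\le b),\\ f(a,\varepsilon)=\frac1{2N}\left\langle\ln\det(RR^T+\varepsilon^2)\right\rangle .\end{gathered} \tag{5}$$

We put $q=\mu/4$ and $\varepsilon_0=b^{-\kappa}$, where $\kappa=\kappa(\mu)\in(0,1/8)$ will be fixed below. We take $M=m^2+2$, with $m$ an even integer nearest to $\varepsilon_0^{-q/8}$. The relation we need is

$$F(a)=f(a,\varepsilon)-f(0,\varepsilon)+{\cal O}(\varepsilon^q+b^{-c}),\qquad\varepsilon_0\le\varepsilon\le1 . \tag{6}$$

The link between such determinants and transfer matrices is due to Molinari [15]. Exterior powers with cleared denominators, which appear in our proof, were used by Han [16] for the circular law of non-Hermitian band matrices.

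As in the study of non-Hermitian Lévy matrices [17], we double the dimension. The determinant in (5) equals $\det G^{-1}$, where

$$G=\begin{pmatrix}\varepsilon&R\\-R^T&\varepsilon\end{pmatrix}^{-1},\qquad g_j=\begin{pmatrix}\alpha_j&-\beta_j\\ \beta_j&\alpha_j'\end{pmatrix}. \tag{7}$$

Here $g_j$ is the $2\times2$ block of $G$ at site $j$. Thus $\alpha_j$, $\alpha_j'$ and $\beta_j$ are the $jj$ entries of $\varepsilon(RR^T+\varepsilon^2)^{-1}$, $\varepsilon(R^TR+\varepsilon^2)^{-1}$ and $R(R^TR+\varepsilon^2)^{-1}$.

We have $\|G\|\le1/\varepsilon$. Altering the $j$-th row and column of $R$ changes $G$ by a matrix of rank at most four. The norms of the changes of all the $g_l$ therefore add up to at most $8/\varepsilon$. For $1$-Lipschitz functions $\chi_l$, the Efron–Stein inequality gives

$${\rm Var}\Big(\frac1b\sum_l\chi_l(g_l)\Big)\le\frac{CM}{b\varepsilon^2}. \tag{8}$$

The proof of (6) has three steps.

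(i) We show that $R$ has few small singular values:

$$\varepsilon\,\partial_\varepsilon f=\langle\varepsilon\alpha_j\rangle\le C\varepsilon^q,\qquad b^{-1/4}\le\varepsilon\le1 . \tag{9}$$

The argument also applies when the diagonal of $R$ is set to zero. Let $\tilde R$ be $R$ without row and column $j$. Let $r$ be row $j$ without its diagonal entry, which is independent of $\tilde R$. The quantity $\varepsilon/\alpha_j$ is the minimum of $|R^Tv|^2+\varepsilon^2|v|^2$ subject to $v_j=1$. Dropping the $j$-th components and minimizing gives

$$\alpha_j\le(r^T\Sigma r)^{-1},\qquad\Sigma=\varepsilon(\tilde R^T\tilde R+\varepsilon^2)^{-1}.$$

Let $\phi$ be a centred Gaussian vector of covariance $\Sigma$, and let a bar denote the mean over the $2b$ neighbours $l$ of $j$. The product $r\cdot\phi$ is Gaussian for fixed $r$ and stable for fixed $\phi$. Since $2q=\mu/2<1$,

$$\big\langle(r^T\Sigma r)^{-q}\big\rangle_r=C\big\langle|r\cdot\phi|^{-2q}\big\rangle_{r,\phi}\le C\Big\langle\big(\,\overline{|\phi_l|^\mu}\,\big)^{-1/2}\Big\rangle_\phi\le C\Big\langle\big(\,\overline{|\phi_l|^{2q}}\,\big)^{-1}\Big\rangle_\phi\le\frac{C}{\overline{\Sigma_{ll}^q}} .$$

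The last step is Jensen's inequality with weights proportional to $\Sigma_{ll}^q$.

Reflection of the ring shows that $A=\langle\alpha_j^q\rangle$ also equals $\langle\alpha_j'^{\,q}\rangle$. Apply (8) to the function $(1+\alpha_l')^q$, which lies between $\alpha_l'^{\,q}$ and $1+\alpha_l'^{\,q}$, and use the rank bound to remove site $j$. This gives $\overline{\Sigma_{ll}^q}\ge A-2$ outside an event of probability $CM/(b\varepsilon^2)$. Hence either $A\le3$ or

$$A\le\frac C{A-2}+\frac{CM}{b\,\varepsilon^{2+q}} .$$

In both cases $A\le C$. Since $\varepsilon\alpha_j\le(\varepsilon\alpha_j)^q$, this proves (9).

(ii) We show that a finite product determines the exponents. For $|k|\le b$ put

$$\tau_i=\det B_i\cdot\wedge^{b-k}T_i,\qquad p_k(n)=\ln\|\tau_n\cdots\tau_1\| .$$

By Jacobi's formula for the minors of $B_i^{-1}$, the entries of $\tau_i$ are polynomials of degree at most $3b$ in those of $B_i$ and $V_i$. From (3), $\|\tau_i\|\le(2+\|B_i\|+\|V_i\|)^{4b}$.

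Symplectic singular values come in inverse pairs. Therefore $p_{-k}=p_k$ and $p_0\ge\dots\ge p_b=\sum_i\ln|\det B_i|$. It follows that $p_k(n)$ has $L^2$ norm at most $Cnb\ln b$. For $k\ge0$, the limits $\Lambda_k=\lim_n\langle p_k(n)\rangle/(nb)$ are ${\cal O}(\ln b)$ and satisfy

$$\Lambda_k=\Lambda_0-\lambda_1-\dots-\lambda_k,\qquad\max_{k\ge0}\,(\Lambda_k+ak/b)=\Lambda_0+F(a). \tag{10}$$

We claim that for every $n$

$$0\le\langle p_k(n)\rangle-nb\Lambda_k\le Cb\ln b . \tag{11}$$

The left inequality is subadditivity. For the right one we use an algebraic fact: *every orthogonal symplectic matrix is a product of $72$ matrices $J(V)$ with $V$ symmetric and $\|V\|\le1$.*

To see this, identify the orthogonal symplectic group with $U(b)$. A unitary matrix is a symmetric unitary matrix times a real orthogonal one. The latter is a product of two symmetric orthogonal matrices. Each unitary matrix is thus a product of six factors $e^{i\Theta}$ with $\Theta$ real symmetric and $\|\Theta\|\le\pi/2$. Each factor is a product of three shears:

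$$\begin{pmatrix}\cos\Theta&-\sin\Theta\\ \sin\Theta&\cos\Theta\end{pmatrix}=\begin{pmatrix}1&-\tan\frac\Theta2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\ \sin\Theta&1\end{pmatrix}\begin{pmatrix}1&-\tan\frac\Theta2\\0&1\end{pmatrix}.$$

Finally, the upper and lower shears with block $V$ are $J(-V)J(0)^3$ and $J(0)^3J(V)$.

Now consider two products of $\tau$'s, of lengths $n$ and $n'$, separated by $72$ further factors. The norm of the whole product is at least the product of the two norms times $|P|$. Here $P$ is the matrix element of the middle factors between the adjacent leading singular vectors. By the symplectic singular value decomposition, these two vectors can be chosen so that an orthogonal symplectic matrix maps one to the other.

Condition on the outer products. Then $P$ is a polynomial of degree at most $Cb$ in the vector $x$ of the $D\le Cb^2$ random entries of the middle blocks. By the algebraic fact, $P(x^0)=1$ at a point $x^0$ with $B_i=1$ and all coordinates in $[-1,1]$.

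Write $x=x^0+e^s\omega$ with $|\omega|=1$, and let $\varrho$ be the density of $x$. Given $\omega$, the density of $s$ is bounded by its total variation. This equals the conditional mean $Q(\omega)$ of $|D+(x-x^0)\cdot\nabla\ln\varrho|$. By (2), each factor of $\varrho$ is unimodal, with height and modulus of the mode at most $b^C$. Hence $\langle Q\rangle\le b^C$.

Along a ray, $P=\prod_i(1-e^s/r_i)$ with at most $Cb$ roots $r_i$, and

$$|1-e^s/r_i|\ge\tfrac12\min\big(1,\big|s-\ln|r_i|\big|\big).$$

The logarithm of each such modulus has conditional mean at least $-C-\ln(1+2Q)$. Jensen's inequality gives $\langle\ln|P|\rangle\ge-Cb\ln b$, and so

$$\langle p_k(n+n'+72)\rangle\ge\langle p_k(n)\rangle+\langle p_k(n')\rangle-Cb\ln b .$$

Iteration proves (11).

(iii) We compare the products with the ring, taking $\varepsilon=\varepsilon_0$. A periodic block tridiagonal matrix with $M\ge3$ blocks has a determinant of modulus $\prod_i|\det B_i|\,|\det(1-T_M\cdots T_1)|$ [15]. This holds for non-symmetric matrices too, if $B_i^T$ in (3) is replaced by the corresponding lower block. Up to a diagonal similarity of bounded condition number, $R$ has the blocks $V_i$, $e^aB_i$ and $e^{-a}B_i^T$. Therefore

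$$|\det R|=e^{aN}\prod_i|\det B_i|\;\big|\det(1-e^{-aM}T_M\cdots T_1)\big| . \tag{12}$$

Below we also use that $\ln(2+\|R\|)$ has $L^2$ norm ${\cal O}(\ln b)$.

For one direction, let $T_M\cdots T_{73}=\Omega S$ be the polar decomposition. Replace the first $72$ factors by matrices $J(V)$ whose product is $-\Omega^{-1}$. The last determinant in (12) becomes $\det(1+e^{-aM}S)$. The new ring $R''$ thus satisfies

$$\ln|\det R''|\ge p_k(M-72)+aMk\quad\text{for all }k,$$

where $p_k$ refers to the unchanged factors. Since $R''-R$ has rank at most $73b$, interlacing gives $\langle\ln|\det R''|\rangle\le Nf+Cb\ln b$. With (10) and (11), we obtain

$$\Lambda_0+F(a)\le f(a,\varepsilon_0)+CM^{-1}\ln b .$$

For the other direction, let $Z$ be the Schur complement of $R$ on the first two blocks. Define $R'$ by adding on these blocks $\varepsilon^2$ times the orthogonal polar factor of $Z$. The new Schur complement has an inverse of norm at most $\varepsilon^{-2}$.

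The remaining blocks form an open chain. It is similar, with condition number at most $e^{aM}$, to a restriction of the symmetric matrix $H-E$, whose mean density of states is at most $1/(\pi w)$ [7]. The block inversion formula then shows that $\ln_+\|R'^{-1}\|$ has $L^2$ norm at most $C(M+\ln b)\le CM$.

The singular values of $R'$ and $R$ differ by at most $\varepsilon^2$. We apply (9) to the singular values of $R$ above $\varepsilon$, and (9) with the Cauchy–Schwarz inequality to those below. The result is

$$f(a,\varepsilon_0)\le N^{-1}\langle\ln|\det R'|\rangle+CM\varepsilon_0^{q/2}.$$

Only the factors $T_1$ and $T_2$ differ in $R'$. Expanding (12) in traces of exterior powers gives

$$\ln|\det R'|\le\max_{k\ge0}\,[\,p_k(m^2)+aMk\,]+Cb\ln(2+\|R\|).$$

By continuity, this also holds if the altered $B_1$ is singular.

As $p_k$ is non-increasing in $k$, restricting $k$ to multiples of $\lceil bm^{-1/4}\rceil$ costs at most $CNm^{-1/4}$. For each of these ${\cal O}(m^{1/4})$ values, $p_k(m^2)$ is bounded by a sum of $m$ independent copies of $p_k(m)$. By (11), this sum has mean at most $m^2b\Lambda_k+Cmb\ln b$. Its standard deviation is at most $Cm^{3/2}b\ln b$. Hence

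$$N^{-1}\langle\ln|\det R'|\rangle\le\Lambda_0+F(a)+Cm^{-1/4}\ln b .$$

With our choice of $M$, the two directions give $f(a,\varepsilon_0)=\Lambda_0+F(a)+{\cal O}(b^{-c})$. Subtracting the case $a=0$ and integrating (9) completes the proof of (6).

We now turn to the calculation of $f$. We exchange the couplings bond by bond, as in the interpolation method for diluted spin glasses [18]. A *profile* is a list of pairs ${\bf s}_l=(s_l,s_l')\in[0,C]^2$ for $1\le l<N/2$. It defines a ring with

$$R_{j,j+l}=s_lU_{j,j+l},\qquad R_{j+l,j}=s_l'U_{j,j+l},$$

where all the $U_{j,j+l}$ are independent and have the same law as before. The diagonal is either $\eta_j-E$ or zero. We write $f[{\bf s}]$ for the average in (5).

Given two profiles, let each bond independently use ${\bf s}^1$ with probability $t$ and ${\bf s}^0$ otherwise. We claim that for $\varepsilon_0\le\varepsilon\le1$

$$f[{\bf s}^1]-f[{\bf s}^0]=\int_0^1dt\,\frac1{2b}\sum_l\big[e_t({\bf s}_l^1)-e_t({\bf s}_l^0)\big]+{\cal O}(b^{-c}), \tag{13}$$

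$$e_t(s,s')=\frac{c_\mu}2\int\frac{du}{|u|^{1+\mu}}\Big\langle\ln\big[1+u^2(s^2\alpha_1\alpha_2'+s'^2\alpha_1'\alpha_2-2ss'\beta_1\beta_2)+u^4s^2s'^2d_1d_2\big]\Big\rangle . \tag{14}$$

In (14), the indices $1,2$ denote *independent* copies of the block $g_j$ of the mixed ensemble, and $d=\alpha\alpha'+\beta^2$. The constant $c_\mu$ is the tail coefficient of the standard stable density, with $c_1=1/\pi$.

For the proof, let ${\cal C}$ be the set of real matrices $g$ of a given size with $x\cdot gx\ge\varepsilon|gx|^2$ for all $x$. It is convex. The defining property holds for the principal submatrices of $G$ and is preserved by direct sums. If $X$ is antisymmetric and $y=x+Xgx$, then $gx\cdot y\ge\varepsilon|gx|^2$, so $|gx|\le|y|/\varepsilon$. Consequently

$$\|(1+Xg)^{\pm1}\|\le1+\|X\|/\varepsilon,\qquad g\in{\cal C}. \tag{15}$$

Inserting the bond $(0,l)$ with $U_{0l}=u$ adds to $G^{-1}$ an antisymmetric $4\times4$ matrix $uX$, which is linear in $(s,s')$. This multiplies the determinant by $\det(1+uXg)$, where $g$ is the block of $G$ on the two sites in the absence of the bond. The variable $u$ is symmetric and independent of $g$. Thus $df/dt$ is the sum over $l$ of the difference, between the two profiles, of the mean of

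$$h=\tfrac14\ln\det\big[1-u^2(Xg)^2\big].$$

By (15), $|h|\le C\ln(1+u^2/\varepsilon^2)$. The gradient of $h$ in $(g,s,s')$ is at most $Cu^2\varepsilon^{-2}(1+|u|/\varepsilon)^2$.

The density of $u$, multiplied by $2b$, equals

$$c_\mu|u|^{-1-\mu}\big[1+{\cal O}\big(\min(1,b^{-1}|u|^{-\mu})\big)\big].$$

Keeping only the leading term costs $C\varepsilon^{-2}b^{-\theta}$ for some $\theta=\theta(\mu)>0$. Restricting the integral to $|u|\le1/\varepsilon_0$ costs $C\varepsilon_0^{\mu/2}$. The remaining integral $I(g,s,s')$ of $h$ has Lipschitz constant at most $C\varepsilon_0^{-8}$.

We make three replacements in $b^{-1}\sum_l\langle I(g,{\bf s}_l)\rangle$. First, we restore the missing bond in $g$. This changes $g$ on average by at most $C\varepsilon^{-2}\langle\min(1,|u|)\rangle\le C\varepsilon^{-2}b^{-1/2}$.

Second, we replace $g$ by $g_0\oplus g_l$. Since $\|G\|\le1/\varepsilon$, the norms of the discarded blocks sum over $l$ to at most $C\sqrt N/\varepsilon$.

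Third, we apply (8) to $b^{-1}\sum_lI(g'\oplus g_l,{\bf s}_l)$ for each $g'$ in a net of ${\cal C}$ of mesh $b^{-1/6}$. The net has at most $C\varepsilon^{-4}b^{2/3}$ points. The supremum over $g'\in{\cal C}$ of the fluctuation therefore has mean at most $\varepsilon_0^{-C}b^{-1/6}$. Taking $g'=g_0$, we may replace each $g_l$ by an independent copy of $g_0$.

Finally we remove the cutoff on $u$. For a block diagonal $g$, the determinant $\det(1+uXg)$ is the bracket in (14). The total error is at most

$$CM\varepsilon_0^{\mu/2}+\varepsilon_0^{-C}\big(b^{-\theta}+b^{-1/6}\big),$$

where the exponent $C$ is absolute. We fix $\kappa$ so small that this is ${\cal O}(b^{-c})$, which proves (13). The Lipschitz bound on $I$ also lets us replace sums over $l\le b$, or over odd $l\le b$, by integrals with the same accuracy.

We apply (13) first to the ring (5) with zero diagonal, whose average we call $f^0$. Its profile is $(e^{al/b},e^{-al/b})$ for $l\le b$. The function $e_t$ is homogeneous of degree $\mu$. We may therefore delete the bonds of even length and multiply those of odd length by $2^{1/\mu}$, changing $f^0$ only by ${\cal O}(b^{-c})$.

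Since $N$ is even, any ring with only odd bonds and zero diagonal changes sign under conjugation by $(-1)^j$. This forces $\beta_j=0$ exactly. The bracket in (14) then factorizes, and $e_t$ is proportional to $s^\mu+s'^\mu$. We may thus replace each odd pair by $2^{1/\mu}(\rho,\rho)$, where

$$\rho(a)^\mu=\int_0^1\cosh(\mu ax)\,dx=\frac{\sinh\mu a}{\mu a}.$$

Reversing the first step leaves the symmetric ring multiplied by $\rho$. Hence

$$f^0(a,\varepsilon)=\ln\rho(a)+f^0(0,\varepsilon/\rho)+{\cal O}(b^{-c}).$$

By (9), replacing $\varepsilon/\rho$ by $\varepsilon$ costs ${\cal O}(\varepsilon^q)$. By (15), restoring the diagonal one entry at a time changes $f$ by at most $\langle\ln(1+|\eta_j-E|/\varepsilon)\rangle\le C(|z|/\varepsilon)^{1/2}$. For $|z|\le1$ we choose $\varepsilon=\max(\varepsilon_0,|z|^{1/2})$ in (6) and find

$$F(a)=\frac1\mu\ln\frac{\sinh\mu a}{\mu a}+{\cal O}(b^{-c}+|z|^c). \tag{16}$$

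The leading term has derivative ${\cal L}(\mu a)$ and a bounded second derivative. Since $F$ is convex, difference quotients show that $F'(a)={\cal L}(\mu a)$ up to the square root of the error. Inverting this relation gives our first result.

*Assume (2), $0<\mu<2$ and $|z|\le c$. Then for $1\le k\le(1-\delta)b$*

$$\boxed{\ \lambda_k=\frac1{\mu b}\Big[{\cal L}^{-1}\Big(\frac kb\Big)+{\cal O}(b^{-c}+|z|^c)\Big].\ } \tag{17}$$

In the original units, $z\to0$ means $|E|+W\ll b^{1/\mu}U_0$. An example is $E=0$, $W=\pi U_0$, which for $\mu=1$ is the band matrix with identically distributed Cauchy entries. Since ${\cal L}(x)\sim x/3$ at small $x$, this example has

$$\lambda_k=(1+o(1))\,\frac{3k}{\mu b^2}\qquad\text{for }b^{1-c}\ll k\ll b .$$

It also has $\xi=1/\lambda_1\ge cb^{1+c}$, however small the fixed index $\mu$ may be.

We next show that, for Cauchy couplings, no choice of $W$ in the range (2) brings the spectrum below (17) at the band centre. From here on $\mu=1$ and the diagonal is $\eta_j-E$.

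Write the bracket in (14) as $(1+r_+u^2)(1+r_-u^2)$. It is positive for real $u$, so the $r_\pm$ are non-negative or complex conjugate. The integral over $u$ gives $\sqrt{r_+}+\sqrt{r_-}$, that is,

$$e_t(s,s')=\Big\langle\sqrt{\alpha_1\alpha_2'\,s^2+2\big(\sqrt{d_1d_2}-\beta_1\beta_2\big)ss'+\alpha_1'\alpha_2\,s'^2}\,\Big\rangle . \tag{18}$$

By the Cauchy–Schwarz inequality,

$$\sqrt{d_1d_2}-\beta_1\beta_2\ge\sqrt{\alpha_1\alpha_1'\alpha_2\alpha_2'} .$$

The quadratic form in (18) is therefore a product of two linear forms with non-negative coefficients. Its square root is their geometric mean. It follows that *$e_t$ is concave*, whatever the distribution of $g_j$.

The function $e_t$ is also symmetric and homogeneous of degree one. Hence

$$v(x)=\frac{e_t(e^x,e^{-x})}{\cosh x}=e_t(1+\tanh x,\,1-\tanh x)$$

is non-increasing for $x\ge0$. Its weighted mean

$$\frac1{\rho(a)}\int_0^1e_t(e^{ax},e^{-ax})\,dx=\frac{\int_0^av(x)\cosh x\,dx}{\int_0^a\cosh x\,dx}$$

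is then non-increasing in $a$.

For $a\le a'$ put $r=\rho(a')/\rho(a)\ge1$. We use (13) to compare the profile at $a'$ with $r$ times the profile at $a$. Displaying the dependence on $z$, we get

$$f(a',\varepsilon;z)\le\ln r+f(a,\varepsilon/r;z/r)+{\cal O}(b^{-c}). \tag{19}$$

Now let $E=0$. As a function of one $\eta_j$, the determinant in (5) is a positive multiple of $(\eta_j-x)^2+y^2$ with $y>0$. The Cauchy average of the logarithm of this quadratic is $\ln[x^2+(y+w)^2]$. Thus $f$ increases with $w$, and it clearly increases with $\varepsilon$. Taking $\varepsilon=\varepsilon_0$ in (19) and (6) gives

$$F(a')-F(a)\le\ln\rho(a')-\ln\rho(a)+{\cal O}(b^{-c}).$$

Convexity now implies $F'(a)\le{\cal L}(a)+{\cal O}(b^{-c})$, with a smaller $c$. Inversion gives our second result.

*For Cauchy couplings at $E=0$, every $W$ allowed by (2), and $1\le k\le(1-\delta)b$,*

$$\boxed{\ \lambda_k\ \ge\ \frac1b\,{\cal L}^{-1}\Big(\frac kb\Big)-Cb^{-1-c}\ \ge\ \frac{3k}{b^2}-Cb^{-1-c}.\ } \tag{20}$$

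By (17), neither the function ${\cal L}^{-1}$ nor the constant $3$ can be increased.

A summed form of this bound holds away from the band centre as well. Use (19) with the pair $(0,a)$ and a fixed $\varepsilon$. Together with (6), it bounds $F(a)$ by the difference of $f$ for the symmetric band profiles $(\rho,\rho)$ and $(1,1)$.

For symmetric profiles, the sum in (13) depends only on $\sum_ls_l$. We may therefore spread both profiles evenly over all $l<N/2$. Let $\nu_N$ be the mean spectral measure of the resulting coupling matrix for $\rho=1$. Lloyd's average over the diagonal [7] gives

$$F(a)\le\int\ln\Big|\frac{\rho(a)x-\zeta}{x-\zeta}\Big|\,d\nu_N(x)+{\cal O}(\varepsilon^q+b^{-c}),\qquad\zeta=z+i\varepsilon .$$

This coupling matrix is a full Cauchy matrix of scale $1/(N-2)$, apart from its diagonal and antipodal entries, which do not affect the limit. Thus $\nu_N$ converges weakly to the Lévy matrix law $\nu$ of index one. In our normalization, the characterization of $\nu$ in refs. [9] reads as follows. For ${\rm Im}\,\zeta>0$ there is a $y=y(\zeta)$ with $|\arg y|\le\pi/4$ such that

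$$y=\int_0^\infty e^{i\pi\zeta s^2/4-ys}\,ds,\qquad\int\frac{d\nu(x)}{x-\zeta}=\frac{i\pi}2\int_0^\infty s\,e^{i\pi\zeta s^2/4-ys}\,ds . \tag{21}$$

Integration by parts gives $\int x\,(x-\zeta)^{-1}d\nu=y^2$.

The passage from $\nu_N$ to $\nu$ is uniform in $z$ and $a$. Indeed, at fixed $\varepsilon$ the integrands are uniformly Lipschitz and bounded in modulus by $\ln(1+C|x|/\varepsilon)$. Moreover $\int|x|^{1/2}d\nu_N$ is at most the mean square root of the Euclidean norm of a row, which is bounded. We obtain

$$F(a)\le\int_1^{\rho(a)}\frac{dr}r\;{\rm Re}\,\big[y(\zeta/r)^2\big]+C\varepsilon^q+o(1). \tag{22}$$

The first equation in (21) implies $|y|\,{\rm Re}\,y\le1$, and hence ${\rm Re}\,(y^2)\le1$. If ${\rm Re}\,(y^2)\to1$ along a sequence, then $y\to1$ and $\int_0^\infty e^{i\pi\zeta s^2/4-s}ds\to1$. This integral is continuous on the closed upper half plane, vanishes at infinity, and equals one only at $\zeta=0$. Thus ${\rm Re}\,(y^2)$ stays away from one when $\zeta$ stays away from zero.

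Now use $\lambda_1+\dots+\lambda_k\ge ak/b-F(a)$ at $a={\cal L}^{-1}(k/b)$. Letting $b\to\infty$ and then $\varepsilon\to0$ gives the third result.

*For Cauchy couplings, uniformly in all $E$ and $W$ allowed by (2) and in $k\le(1-\delta)b$,*

$$\lambda_1+\dots+\lambda_k\ \ge\ \int_0^{k/b}{\cal L}^{-1}(x)\,dx-o(1). \tag{23}$$

*If $|z|\ge\delta$ and $k\ge\delta b$, the right side can be increased by a positive constant.*

Combined with (17), this shows that for $k/b$ tending to a limit in $(0,1)$, the bound (23) is asymptotically attained if and only if $|E|+W\ll bU_0$.

We can now compare with the numerical data of ref. [13]. The scaling theory of thick wires predicts $\lambda_k=k/\xi$ for the small exponents in the orthogonal class [19]. If this equal spacing extends down to $k=1$, which we have not proved, then (17) gives the saturation value $\xi=\mu b^2/3$. For Cauchy entries this is within seven percent of the fit $b^2/3.2$, obtained for $10\le b\le100$. Setting $\mu=2$ formally returns the Gaussian $\sigma$ model value $2b^2/3$ [1], which is twice the Cauchy value.

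Equation (22) also limits the speed at which saturation is reached. Take $E=0$ and fixed $w$, and let first $b\to\infty$ and then $a\to0$. The upper limit of the ratio of $F(a)$ to its saturated value is at most

$$y(iw)^2=1-\frac{\pi w}2+{\cal O}(w^2)=1-\sqrt{\frac{\pi b}{8\gamma}}+{\cal O}\Big(\frac b\gamma\Big).$$

A correction at least of order $\sqrt{b/\gamma}$ is therefore unavoidable. The empirical scaling curve of ref. [13] has a correction of just this order.

To summarize, within the polynomial range (2) and for $k/b$ bounded away from one, the inverse Langevin function is a sharp lower bound for the Lyapunov spectrum of Cauchy band matrices. The bound holds exponent by exponent at the band centre, up to ${\cal O}(b^{-1-c})$, and asymptotically for partial sums at other energies. It is attained when the energy and the diagonal disorder are small compared with $bU_0$. In the corresponding regime, a general Lévy index enters only through the factor $1/\mu$. Whether the smallest exponent itself is asymptotic to $3/(\mu b^2)$ is left open.

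---

[1] Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. Lett. **67**, 2405 (1991); Int. J. Mod. Phys. B **8**, 3795 (1994).

[2] H.-T. Yau and J. Yin, arXiv:2501.01718; L. Erdős and V. Riabov, arXiv:2506.06441.

[3] R. Drogin, arXiv:2508.05802.

[4] T. Kottos, A. Politi, F. M. Izrailev, and S. Ruffo, Phys. Rev. E **53**, R5553 (1996).

[5] C. M. Newman, Commun. Math. Phys. **103**, 121 (1986).

[6] J. Shapiro, arXiv:2308.00934.

[7] P. Lloyd, J. Phys. C **2**, 1717 (1969).

[8] P. Cizeau and J.-P. Bouchaud, Phys. Rev. E **50**, 1810 (1994).

[9] G. Ben Arous and A. Guionnet, Commun. Math. Phys. **278**, 715 (2008); C. Bordenave and A. Guionnet, Probab. Theory Relat. Fields **157**, 885 (2013), arXiv:1201.1862.

[10] S. Belinschi, A. Dembo, and A. Guionnet, Commun. Math. Phys. **289**, 1023 (2009).

[11] J. E. Cohen and C. M. Newman, Ann. Probab. **12**, 283 (1984).

[12] A. Aggarwal, P. Lopatto, and H.-T. Yau, arXiv:1806.07363; A. Aggarwal, C. Bordenave, and P. Lopatto, arXiv:2210.09458.

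[13] K. M. Frahm, *Localization and absence of Breit-Wigner form for Cauchy random band matrices*, arXiv:cond-mat/0101431.

[14] N. Hatano and D. R. Nelson, Phys. Rev. Lett. **77**, 570 (1996).

[15] L. G. Molinari, Linear Algebra Appl. **429**, 2221 (2008); J. Phys. A **42**, 265204 (2009).

[16] Y. Han, arXiv:2609.01295.

[17] C. Bordenave, P. Caputo, and D. Chafaï, Commun. Math. Phys. **307**, 513 (2011).

[18] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003).

[19] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).
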